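\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{When does imitation settle? Convergence and oscillation in the cooperate-defect model of deviant behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the network imitation model of Rajtmajer, Griffin, Mikesell and Squicciarini, who proved convergence for the prisoner's dilemma on a complete graph. We show that on a complete graph every trajectory of the discrete-time model converges, for every matrix game, and that no other connected graph has this property. On general graphs we prove exponential convergence near a consensus with nonzero payoff, under a condition on the degrees. Finally, for every prisoner's dilemma, one of two fixed trees carries an open set of initial strategies from which play oscillates forever, at every learning rate in $(0,1)$. This disproves both convergence conjectures of Griffin, Rajtmajer, Squicciarini and Belmonte.
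\end{abstract}

\section{Introduction}
Members of an online community can see which kinds of conduct are rewarded, and may copy them. Rajtmajer et al.\ \cite{RGMS14} model the spread of abusive behavior in this way. Each user holds a mixed strategy in a prisoner's dilemma, plays against her neighbors, and moves toward those who earn more, giving most weight to those who are furthest ahead.

A prediction from this model is obtained by running it until behavior stops changing, so it matters whether behavior does stop changing. Convergence is asserted for general networks in \cite{RGMS14}, but proved only for the complete graph. A later study \cite{GRSB19} conjectures convergence for all games when the learning rate is small.

In this paper, we determine exactly the networks on which convergence holds for all games. Fix any learning rate in $(0,1)$. Then \emph{a connected graph has only convergent trajectories, in every matrix game, if and only if it is complete} (Theorems \ref{thm:complete} and \ref{thm:converse}). One game with seven strategies serves as a counterexample on all other connected graphs.

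We also examine play near a consensus with nonzero payoff. Under a condition on the degrees, all nearby trajectories converge exponentially (Theorem \ref{thm:local}). Without that condition, convergence can fail on an open set of initial strategies, with an amplitude that does not shrink with the learning rate (Theorem \ref{thm:tree}). This happens for every prisoner's dilemma. A single tree with $402$ vertices suffices whenever mutual cooperation has positive payoff, as it does in \cite{RGMS14}.

We first review earlier work, state the problem and fix notation. We then prove the convergence theorems and the converse, and finish with the construction on trees.

\section{Related Work}
Our starting point is the pair of results in \cite{RGMS14}. Proposition 5.1 there gives neutral stability of a consensus at which some player has a better-paid neighbor. Theorem 5.2 there shows that, in a prisoner's dilemma on a complete graph, all players approach the least cooperative initial strategy.

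The closest later work is that of Griffin et al.\ \cite{GRSB19}, who allow arbitrary matrix games. They show that the convex hull of the strategies never grows (Proposition 3.5). They also prove consensus under conditions that make the locally best-paid players eventually share one strategy (Theorem 3.6, Corollaries 3.7 and 3.8, Proposition 3.9). Our convergence theorems allow those players to disagree. General convergence is left in \cite{GRSB19} as two conjectures, of which we know no earlier resolution.

Imitation of pure strategies has been studied separately. Cooper et al.\ \cite{CDM11} analyze cycles and complete graphs, and Fu and Ramazi \cite{FR20} describe fluctuations in heterogeneous populations. Epperlein and \v{S}v\'igler \cite{ES18} construct periodic orbits in social dilemmas, including examples on trees. Their players jump to the strategy of the best neighbor, so these orbits do not decide what happens under slow imitation of mixed strategies.

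Finally, the model is a state-dependent form of DeGroot averaging \cite{DeG74}. Averaging over changing directed graphs need not converge, as Moreau showed \cite{Mor03}. We borrow two standard tools from that subject: contraction through a weight shared by all players, and weighted maximum norms. The planar system in Section \ref{sec:tree} is a variant of the two-cell neural oscillator of Zou and Nossek \cite{ZN91}. Our contribution there is to realize it by imitation.

\section{Problem Statement}
Users occupy the vertices of a fixed network and all play the same symmetric game. Call a user a \emph{leader} if no neighbor earns strictly more, and a \emph{follower} otherwise. At each step leaders keep their strategies and followers imitate. We ask whether every user's strategy has a limit.

The conjectures of \cite[Section 3.4]{GRSB19} read as follows in this language.
\begin{enumerate}
\item \emph{Weak convergence.} If the learning rate is small enough and the set of leaders is eventually constant, then play converges to a fixed point in the convex hull of the leaders' strategies.
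\item \emph{Strong convergence.} For every game there is a threshold such that play always converges at learning rates below it.
\end{enumerate}
Edge weights are permitted in \cite{GRSB19}. As in \cite{RGMS14}, we take them all equal to one. Our counterexamples refute both statements even if the threshold may depend on the graph and on the initial strategies.

\section{Preliminaries}
Let $G=(V,E)$ be a connected simple graph on $n\ge2$ vertices, with neighborhoods $N(i)$ and degrees $d_i$. Given $\mathbf A\in\mathbb R^{m\times m}$, write $u(x,x')=x^T\mathbf Ax'$. Player $i$ holds a mixed strategy $x_i$ and earns
\[
P_i=\sum_{j\in N(i)}u(x_i,x_j).
\]
Let $z_+=\max(z,0)$. A follower $i$ has weights and target
\[
\kappa_{ij}=\frac{(P_j-P_i)_+}{\sum_{k\in N(i)}(P_k-P_i)_+},\qquad
T_i=\sum_{j\in N(i)}\kappa_{ij}x_j .
\]
A leader has target $T_i=x_i$. For a learning rate $\epsilon\in(0,1)$, put $\lambda=1-\epsilon$. The profile $\mathbf x=(x_i)$ evolves by
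\begin{equation}\label{eq:update}
x_i(t+1)=\lambda x_i(t)+\epsilon T_i(\mathbf x(t)).
\end{equation}
A \emph{trajectory} is a solution of \eqref{eq:update}. The continuous version is
\begin{equation}\label{eq:ode}
\dot x_i=T_i(\mathbf x)-x_i .
\end{equation}

Each update is a convex combination, so a convex set containing all the strategies continues to contain them \cite[Proposition 3.5]{GRSB19}. We use this fact freely. The Euclidean norm is written $|\cdot|$.

For $m=2$ we identify $x_i$ with the probability of the first strategy and write
\[
\mathbf A=\begin{bmatrix}a&b\\c&d\end{bmatrix}.
\]
A \emph{prisoner's dilemma} has $c>a>d>b$. The matrices in \cite{RGMS14} also satisfy $d>0>b$.

\section{Convergence of Strategies under Imitation}

\subsection{Type 1 Equilibria on General Networks}
Following \cite{RGMS14}, a \emph{Type 1 equilibrium} is a profile in which everyone plays the same strategy $p$. The set
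\[
B_\delta=\{\mathbf x: |x_i-p|\le\delta\text{ for all }i\}
\]
is forward invariant, so play that starts nearby stays nearby. The question is whether it converges.

\begin{definition}
Suppose $u_0=u(p,p)\ne0$, and let $s\in\{1,-1\}$ be its sign. The \emph{rank} of $i$ is $r_i=sd_i$. Vertex $i$ is \emph{level} if $\max_{j\in N(i)}r_j=r_i$.
\end{definition}

On $B_\delta$ we have
\begin{equation}\label{eq:rank}
P_j-P_i=|u_0|(r_j-r_i)+O(\delta).
\end{equation}

\begin{theorem}\label{thm:local}
Suppose $u(p,p)\ne0$ and $G$ has no level vertex. There are $\delta,C>0$ such that, for every $\epsilon\in(0,1)$, each trajectory starting in $B_\delta$ satisfies
\[
\max_i|x_i(t)-\bar x_i|\le C(1-\epsilon/2)^t
\]
for an equilibrium $\bar{\mathbf x}$. This equilibrium depends only on the leaders' initial strategies. For \eqref{eq:ode} the same holds with the bound $Ce^{-t/2}$.
\end{theorem}

\begin{IEEEproof}
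Every vertex either outranks all its neighbors or is outranked by one of them. By \eqref{eq:rank}, on some $B_{\delta_0}$ the vertices of the first kind are leaders. The others are followers, and the denominators of their weights are at least $|u_0|/2$. Hence these weights are Lipschitz on $B_{\delta_0}$. Their values $\kappa^*_{ij}$ at the Type 1 equilibrium vanish unless $r_j\ge r_i+1$.

Let $\delta\le\delta_0$, and let $X\subseteq B_\delta$ consist of the profiles in which the leaders have given strategies. Then $X$ is closed and convex, and $T(X)\subseteq X$. For $\mathbf x,\mathbf x'\in X$ and a follower $i$,
\begin{multline*}
T_i(\mathbf x)-T_i(\mathbf x')=\sum_j\kappa_{ij}(\mathbf x)(x_j-x'_j)\\
+\sum_j\bigl(\kappa_{ij}(\mathbf x)-\kappa_{ij}(\mathbf x')\bigr)(x'_j-p),
\end{multline*}
since both sets of weights sum to one. The norm of this vector is at most
\[
\sum_j\kappa^*_{ij}|x_j-x'_j|+C_1\delta\max_j|x_j-x'_j|,
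\]
where $C_1$ does not depend on $\delta$.

Put $\|\mathbf z\|=\max_i4^{r_i}|z_i|$. After multiplication by $4^{r_i}$, the first term is at most $\frac14\|\mathbf x-\mathbf x'\|$. For small $\delta$ so is the second. Thus $T$ contracts $X$ by the factor $\frac12$ and has a unique fixed point $\bar{\mathbf x}\in X$. Each step of \eqref{eq:update} multiplies $\|\mathbf x-\bar{\mathbf x}\|$ by at most $\lambda+\epsilon/2=1-\epsilon/2$. Since \eqref{eq:update} is Euler's method for the Lipschitz system \eqref{eq:ode}, letting $\epsilon\to0$ gives the last claim.
\end{IEEEproof}

\begin{remark}
The degree condition holds whenever adjacent vertices have different degrees. Section \ref{sec:tree} shows that two level vertices are enough to make the conclusion fail.
\end{remark}

\subsection{Convergence for Every Game in the Complete Case}
On a complete graph the leaders are the players of maximum payoff. In a general game they may change over time, and they may tie while holding different strategies.

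\begin{theorem}\label{thm:complete}
Let $G$ be complete. For every matrix $\mathbf A$ and every $\epsilon\in(0,1)$, every trajectory converges. More precisely, let $L$ be the set of players who are leaders at all sufficiently large times.
\begin{enumerate}
\item If $L\neq\emptyset$, the strategies of its members are eventually constant, and every other strategy converges to their average.
\item If $L=\emptyset$, all strategies converge to a common limit.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A follower gives the same weight to each leader. This is the largest of her $n-1$ weights, so it is at least $1/(n-1)$. Put $\theta=\epsilon/(n-1)$.

Suppose first that $L\ne\emptyset$; we may assume $L\neq V$. Consider only times from which all members of $L$ remain leaders. Their strategies are then constant, with some average $\mu$. Let
\[
R(t)=\max_{i\notin L}|x_i(t)-\mu|.
\]
A follower's target is a convex combination of $\mu$ and the strategies of players outside $L$, with weight at least $1/(n-1)$ on $\mu$. Hence a follower $i$ satisfies
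\[
|x_i(t+1)-\mu|\le(1-\theta)R(t).
\]
Leaders do not move, so $R$ is nonincreasing. Every player outside $L$ is a follower infinitely often. Once each of them has updated as a follower after time $t$, the value of $R$ is at most $(1-\theta)R(t)$. Therefore $R(t)\to0$.

Now suppose that $L=\emptyset$. Fix a coordinate and let $y_i$ be that coordinate of $x_i$. The maximum $M^+(t)$ of the $y_i(t)$ decreases to a limit $M^+$, and the minimum $M^-(t)$ increases to a limit $M^-$. Assume for contradiction that $M^-<M^+$, and let $q$ be their midpoint. If $i$ is a follower and $\ell$ is a leader at time $t$, then
\begin{align}
y_i(t+1)&\ge\theta y_\ell(t)+(1-\theta)M^-(t),\label{eq:low}\\
y_i(t+1)&\le\theta y_\ell(t)+(1-\theta)M^+(t).\label{eq:high}
\end{align}
There is a $t_0$ such that, for all $t\ge t_0$,
\begin{align*}
\theta q+(1-\theta)M^-(t)&>M^-,\\
\theta q+(1-\theta)M^+(t)&<M^+.
\end{align*}

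Let $t\ge t_0$. If every leader had $y_\ell(t)>q$, then by \eqref{eq:low} every player would have $y_i(t+1)>M^-$. This is impossible, since $M^-(t+1)\le M^-$. So some leader has $y_\ell(t)\le q$, and by \eqref{eq:high} every follower has $y_i(t+1)<M^+$.

Let $Y(t)=\{i:y_i(t)\ge M^+\}$, which is never empty. We have shown that, for $t\ge t_0$, each member of $Y(t+1)$ is a leader at time $t$ and hence belongs to $Y(t)$. These nested finite sets have a common member, who leads at all times $t\ge t_0$. This contradicts $L=\emptyset$. Thus $M^-=M^+$ in every coordinate.
\end{IEEEproof}

\begin{example}
For a prisoner's dilemma on a complete graph, $P_i-P_j$ equals $x_i-x_j$ times the negative number
\[
b-c+\sum_{k\ne i,j}\bigl((a-c)x_k+(b-d)(1-x_k)\bigr).
\]
So $L$ consists of the initially least cooperative players, and we recover Theorem 5.2 of \cite{RGMS14}. The proof also gives the rate $(1-\theta)^t$.
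\end{example}

\subsection{Failure of Convergence on Every Other Network}
Let $e_1,\dots,e_7$ be the standard basis of $\mathbb R^7$, let $\mathbf 1$ be their sum, and put
\[
\mathbf U=\sum_{l=1}^3\bigl(e_l-\tfrac17\mathbf 1\bigr)\bigl(e_{l+3}-\tfrac17\mathbf 1\bigr)^T .
\]
Rule \eqref{eq:update} makes sense for strategies in any Euclidean space and any payoff function $u$. The next lemma transfers examples of this kind to the game $\mathbf U$.

\begin{lemma}\label{lem:embed}
Let $u(z,z')=\sum_{l=1}^3\phi_l(z)\psi_l(z')$, with all $\phi_l$ and $\psi_l$ affine. Suppose that, along a trajectory for $u$, one of these six functions fails to converge at some player. Then $\mathbf U$ has a nonconvergent trajectory with the same graph, learning rate and leaders.
\end{lemma}

\begin{IEEEproof}
Let the first six coordinates of $\Phi(z)$ be $\frac17+\eta\phi_l(z)$ for $l=1,2,3$, followed by $\frac17+\eta\psi_l(z)$ for $l=1,2,3$. Choose the seventh so that the sum is one. For small $\eta>0$, the affine map $\Phi$ sends the convex hull of the initial strategies into the simplex. Moreover
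\[
\Phi(z)^T\mathbf U\,\Phi(z')=\eta^2u(z,z').
\]
Thus $\Phi$ preserves leaders and weights, and maps the given trajectory to one for $\mathbf U$. A coordinate of the image does not converge.
\end{IEEEproof}

\begin{theorem}\label{thm:converse}
Let $G$ be connected and not complete. For every $\epsilon\in(0,1)$, the game $\mathbf U$ has a nonconvergent trajectory on $G$ whose set of leaders is constant.
\end{theorem}

\begin{IEEEproof}
The graph contains an induced path $i,j,k$. Suppose the ends of every such path are leaves. Any neighbor $w\ne i$ of $j$ then gives an induced path $i,j,w$, so $w$ is a leaf and $G$ is a star. Two cases therefore remain.

\emph{Case 1: there is an induced path $i,j,k$ with $d_i\ge2$.} Use strategies $z=(y,\xi,\zeta)\in\mathbb R^3$ and the payoff
\[
u(z,z')=-\frac{\xi}{d_i}+\zeta\Bigl(y'-\frac1{d_i}\Bigr)+Cy\xi'.
\]
Put $\kappa=1/(2d_i-1)$, $y^+=\kappa/(1+\lambda)$ and $y^-=\lambda y^+$. Since $y^+\ne y^-$, we can choose $K$ and $C$ so that the affine function
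\[
f(y)=K(d_j-1+y-d_j/d_i)+C
\]
has $f(y^+)=-1$ and $f(y^-)=-\frac12$.

Let $y(t)=y^+$ for even $t$ and $y(t)=y^-$ for odd $t$. We claim that there is a trajectory of the form
\begin{align*}
z_i(t)&=(y(t),\ \lambda^t,\ \zeta(t)),\\
z_j(t)&=(1,\ 0,\ K\lambda^t),\\
z_k(t)&=(d_j-1,\ 0,\ 0),
\end{align*}
with $\zeta(0)=0$ and all other players at the origin.

Assume this form at time $t$, and let $W=V\setminus\{i,j\}$. A player $w\in W$ earns $Cy_w\sum_{v\in N(w)}\xi_v$. This is zero, because $y_w\neq0$ only for $w=k$, while $\xi_v\ne0$ only for $v=i\notin N(k)$. The $y$-coordinates of the neighbors of $i$ sum to $1$, and those of the neighbors of $j$ sum to $d_j-1+y(t)$. Hence
\[
P_i=-\lambda^t,\qquad P_j=\lambda^tf(y(t)).
\]
In particular $P_i\le P_j<0$, and the leaders are exactly the members of $W$.

Player $j$ gives equal weights to her $d_j-1$ neighbors in $W$ and no weight to $i$. Her target is $(1,0,0)$, as the claim requires.

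The $d_i-1$ neighbors of $i$ in $W$ are at the origin. At even times $P_j=P_i$, so the target of $i$ is the origin and her next $y$-coordinate is $\lambda y^+=y^-$. At odd times she gives $j$ the weight
\[
\frac{1/2}{d_i-1+1/2}=\kappa,
\]
so her next $y$-coordinate is $\lambda y^-+\epsilon\kappa=y^+$. In both cases her target has $\xi=0$. The claim follows by induction, and Lemma \ref{lem:embed} applies with $\psi_2=y-1/d_i$.

\emph{Case 2: $G$ is a star with $D\ge2$ leaves.} Use real strategies and
\[
u(y,y')=y\psi_1(y')+(1-y)\psi_2(y'),
\]
with $\psi_1,\psi_2$ affine. Place one leaf at $1$, the other leaves at $0$, and the center at $y$. They earn $\psi_1(y)$, $\psi_2(y)$ and $Q(y)=D\,u(y,1/D)$, respectively.

The map $(\psi_1,\psi_2)\mapsto(\psi_1-Q,\psi_2-Q)$ is a linear map from pairs of affine functions to themselves. If $\psi_1=\psi_2=Q$, then $Q$ is the constant $D\psi_1(1/D)$, so $Q=DQ$ and all three vanish. The map is therefore bijective.

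Put $y^+=1/(1+\lambda)$ and $y^-=\lambda y^+$, and choose $\psi_1,\psi_2$ with
\[
\psi_1-Q=y^+-y,\qquad \psi_2-Q=y-y^-.
\]
At $y=y^+$ the center has target $0$ and moves to $y^-$. At $y=y^-$ she has target $1$ and moves to $\lambda y^-+\epsilon=y^+$. In both states the leaders are exactly the leaves. Lemma \ref{lem:embed} applies with $\phi_1=y$.
\end{IEEEproof}

\section{Persistent Oscillation of Deviance on a Tree}\label{sec:tree}
The trajectories above use a specially designed game and finely tuned initial strategies. We now obtain oscillation in every prisoner's dilemma, from an open set of initial strategies.

\subsection{The Network and the Result}
\begin{definition}
For $D\in\{6,7\}$ and $s\in\{1,-1\}$, the tree $\mathcal T(D,s)$ is built as follows.
\begin{enumerate}
\item Two \emph{drivers}, labeled $1$ and $2$, are each joined to $D$ \emph{anchors}. Exactly one anchor is shared.
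\item Each anchor is brought to degree $D$ by new neighbors, its \emph{pins}.
\item One pin of each anchor is brought to degree $D+2s$, and the others to degree $D+s$, by new neighbors. If $s=1$, these are leaves. If $s=-1$, each is given $D-1$ new leaves of its own.
\end{enumerate}
\end{definition}

The tree $\mathcal T(6,1)$ has $2+11+54+335=402$ vertices and maximum degree $8$. In every $\mathcal T(D,s)$, the only edges between vertices of equal degree join a driver to an anchor. With ranks $sd_i$, each pin outranks all its neighbors, and only the drivers are level.

For a two-strategy game and $p\in(0,1)$, let $u_0=u(p,p)$. The partial derivatives of $u$ at $(p,p)$ are
\begin{align*}
\alpha&=(a-c)p+(b-d)(1-p),\\
\beta&=(a-b)p+(c-d)(1-p).
\end{align*}

\begin{theorem}\label{thm:tree}
Suppose $u_0\ne0$, $\beta\ne0$ and $\beta\ne D\alpha$, where $D\in\{6,7\}$. Let $s$ be the sign of $u_0$ and let $G=\mathcal T(D,s)$. In every neighborhood of the Type 1 equilibrium at $p$ there is a compact set $\mathcal K$ with nonempty interior and the following properties.
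\begin{enumerate}
\item The set of leaders is the same throughout $\mathcal K$.
\item For every $\epsilon\in(0,1)$, $\mathcal K$ is forward invariant.
\item There is $\chi>0$, independent of $\epsilon$, such that along every trajectory in $\mathcal K$ the strategy $x_1$ varies by at least $\chi$ during any $\lceil403/\epsilon\rceil$ consecutive steps.
\item Solutions of \eqref{eq:ode} that start in $\mathcal K$ stay there and do not converge.
\end{enumerate}
\end{theorem}

In the proof, the pins stay fixed and hold the anchors almost still. The anchors' payoffs still respond to the drivers, and we arrange that this response rotates the pair of drivers around an annulus.

\subsection{Analysis of the Oscillation}
Let $\sat v=\max(-1,\min(1,v))$, $\sigma_1=1$ and $\sigma_2=-1$. Define $F:\mathbb R^2\to\mathbb R^2$ by
\[
F_i(y)=2\sat y_i-y_i+2\sigma_iy_{3-i},
\]
and let $\Omega=\{y:\frac12\le|y|\le5\}$.

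\begin{lemma}\label{lem:annulus}
Let $y\in\Omega$, $|w-F(y)|\le\frac1{10}$ and $0<\nu\le\frac1{32}$. Then $y'=y+\nu w$ lies in $\Omega$, and the clockwise angle from $y$ to $y'$ is between $\nu/2$ and $\arcsin\frac1{10}$.
\end{lemma}

\begin{IEEEproof}
We have $|2\sat v-v|\le|v|$ and $\frac1{10}\le|y|/5$. Hence $|w|\le\frac{16}5|y|\le16$, and
\[
|y'-y|\le|y|/10\le\tfrac12 .
\]
This gives $y'\in\Omega$ when $1\le|y|\le4$. If $|y|\le1$, then $y\cdot w\ge|y|^2-|y|/10>0$, so $|y|\le|y'|\le1.1$. If $|y|\ge4$, then
\[
y\cdot w\le|y|\bigl(2\sqrt2+\tfrac1{10}-|y|\bigr)\le-4,
\]
so $|y'|^2\le|y|^2-8\nu+256\nu^2\le|y|^2$. Thus $y'\in\Omega$ in all cases.

The bound $|y'-y|\le|y|/10$ gives the upper bound on the angle. Finally,
\begin{equation}\label{eq:turn}
y_2w_1-y_1w_2\ge\bigl(2-1-\tfrac15\bigr)|y|^2=\tfrac45|y|^2 .
\end{equation}
The turn is therefore clockwise, and its sine is at least $\frac45\nu|y|/|y'|\ge\nu/2$.
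\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tree}]
We choose three constants in order: $H$ large, $\rho$ small and $\eta$ small. None depends on $\epsilon$.

\emph{Step 1: rescaling.} Write $x_v=p+\eta z_v/\beta$ with $\eta>0$. The variables $z_v$ obey \eqref{eq:update} with the same weights. Put $\gamma=D\alpha/\beta$ and $g=1-\gamma$, so that $g\ne0$. For bounded $\mathbf z$, a vertex $v$ of degree $D$ has
\begin{equation}\label{eq:expand}
P_v=Du_0+\eta\Pi_v+O(\eta^2),
\end{equation}
where $\Pi_v=\gamma z_v+\sum_{w\in N(v)}z_w$.

\emph{Step 2: placing the pins.} Let $j$ be an anchor with $k$ pins, so $k\ge4$. Let $h_j$ and $q_j$ be any real numbers. Give $j$ the nominal position $z_j=h_j$. Give its pin of degree $D+2s$ the nominal position $\omega'$, and its other pins the position $\omega$, where
\begin{equation}\label{eq:pins}
\begin{aligned}
2\omega'+(k-1)\omega&=(k+1)h_j,\\
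\omega'+(k-1)\omega&=q_j-\gamma h_j .
\end{aligned}
\end{equation}
This system has a unique solution. At the nominal positions, $\Pi_j$ equals $q_j$ plus the sum of the positions of the drivers adjacent to $j$.

\emph{Step 3: placing the anchors.} Set
\begin{gather*}
\tau=\tfrac1{32},\qquad R=5|g|+6,\\
B=-\bigl((1-\tau)R+2\tau|g|\bigr)/g,
\end{gather*}
and let $H\ge R$. For the drivers write $z_i=Z_i+y_i$, where $Z_i=-2\tau\sigma_iH$. We assign the anchors of driver $i$ the following nominal offsets and payoff gaps.
\[
\begin{array}{c|c|c}
\text{anchor }j&h_j-Z_i&\Pi_j-\Pi_i\\\hline
\text{shared}&2\tau\sigma_iH&R+gy_i+y_{3-i}\\
\text{first}&\bigl(\frac{1-\tau}{g}-2\tau\sigma_i\bigr)H&R+gy_i\\
\text{second}&2\tau H/g&|g|+gy_i\\
\text{third}&-2\tau H/g&-|g|+gy_i\\
\text{fourth}&B&H+gy_i\\
\text{others}&\text{see below}&-R+gy_i
\end{array}
\]
The first row places the shared anchor at $0$ for both drivers. The last row contains $D-5\ge1$ anchors. Choose their positions so that $\gamma Z_i+\sum_{j\in N(i)}h_j=0$, which gives $\Pi_i=\gamma y_i$.

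An unshared anchor then has gap $q_j+Z_i+gy_i$. Since $Z_1+Z_2=0$, the shared anchor has gap $q_j+gy_i+y_{3-i}$. Hence the $q_j$ can be chosen to give the last column.

\emph{Step 4: the nominal targets.} Let $|y|\le5$. The shared, first and fourth gaps are at least $1$, and the gaps in the last row are negative. Also
\[
(|g|+gy_i)_+-(-|g|+gy_i)_+=|g|+g\sat y_i .
\]
As $H\to\infty$, the positive parts of the gaps sum to $H+O(1)$. Moreover
\begin{align*}
\frac1H&\sum_{j\in N(i)}(\Pi_j-\Pi_i)_+(h_j-Z_i)\\
&=2\tau\sigma_iy_{3-i}+\frac{1-\tau}g(R+gy_i)\\
&\qquad+\frac{2\tau}g(|g|+g\sat y_i)+B+O(1/H)\\
&=y_i+\tau F_i(y)+O(1/H).
\end{align*}
These estimates are uniform for $|y|\le5$.

Let $\widehat T_i(y)$ be the average of the offsets $h_j-Z_i$ with weights proportional to $(\Pi_j-\Pi_i)_+$. Fix $H$ so large that, for all $|y|\le5$,
\begin{equation}\label{eq:nominal}
|\widehat T(y)-y-\tau F(y)|\le\tau/20 .
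\end{equation}
All nominal positions are now fixed.

\emph{Step 5: the invariant set.} Choose $M$ so that $M-1$ exceeds $|Z_1|+5$ and the absolute value of every nominal position. For $\rho\in(0,1)$, let $\mathcal K$ consist of the profiles such that
\begin{itemize}
\item $|z_v|\le M$ for every vertex $v$;
\item each pin is within $\rho/2$ of its nominal position;
\item each anchor is within $\rho$ of its nominal position;
\item $y\in\Omega$.
\end{itemize}
This set is compact and has nonempty interior. For small $\eta$ it lies in $(0,1)^n$ and in the given neighborhood. From here on, implied constants do not depend on $\rho$, $\eta$ or $\epsilon$.

By \eqref{eq:expand}, on $\mathcal K$ the quantity $(P_j-P_i)/\eta$ for a driver $i$ and its anchor $j$ differs from the tabulated gap by $O(\rho+\eta)$. The positive parts of the tabulated gaps sum to at least $1$. So, for small $\rho$ and $\eta$, both drivers are followers, and their targets in the $y$-coordinates are $\widehat T(y)+O(\rho+\eta)$. Fix $\rho$ so that this error is at most $\tau/20$ for all small $\eta$. By \eqref{eq:nominal}, one step then has the form
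\[
y'=y+\epsilon\tau w,\qquad |w-F(y)|\le\tfrac1{10}.
\]
Lemma \ref{lem:annulus} gives $y'\in\Omega$.

For small $\eta$, \eqref{eq:rank} shows that payoffs are ordered by rank across every edge with unequal degrees. This decides whether each remaining vertex is a leader, and proves the first assertion. In particular the pins are leaders and do not move.

An anchor $j$ trails one pin by $2|u_0|+O(\eta)$ and each other pin by $|u_0|+O(\eta)$. Its payoff differs from that of an adjacent driver by $O(\eta)$. By the first equation of \eqref{eq:pins}, its target is within $\rho/2+O(\eta)$ of $h_j$. Fix $\eta$ so that this distance is at most $\rho$ and the earlier requirements hold. The anchor then stays within $\rho$ of $h_j$. The bounds $|z_v|\le M$ persist by convexity, and the second assertion follows.

\emph{Step 6: oscillation.} By Lemma \ref{lem:annulus}, each step turns $y$ clockwise by at least $\epsilon/64$ and at most $\arcsin\frac1{10}$. Since $128\pi<403$, a full turn occurs in any $\lceil403/\epsilon\rceil$ steps. As $|y|\ge\frac12$, the coordinate $y_1$ takes a value above $\frac14$ and a value below $-\frac14$ during that turn. This proves the third assertion with $\chi=\eta/(2|\beta|)$.

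On $\mathcal K$ each leader earns strictly more than all her neighbors, and the followers' denominators are bounded away from zero. Hence \eqref{eq:ode} is Lipschitz near $\mathcal K$. Its solutions are limits of trajectories of \eqref{eq:update} as $\epsilon\to0$, so they remain in the closed set $\mathcal K$. By \eqref{eq:turn}, $y$ turns with angular speed at least $4\tau/5$ while $|y|\ge\frac12$. These solutions do not converge.
\end{IEEEproof}

\subsection{Consequences for the Convergence Conjectures}
\begin{corollary}\label{cor:pd}
For every prisoner's dilemma, Theorem \ref{thm:tree} applies with $D=6$ at all but at most two $p\in(0,1)$. If $a>0$, it applies on the $402$-vertex tree $\mathcal T(6,1)$ for all $p$ close to $1$.
\end{corollary}

\begin{IEEEproof}
The inequalities $c>a>d>b$ give $\alpha<0<\beta$ for every $p$. The polynomial $u(p,p)$ has degree at most two, and takes the distinct values $d$ and $a$ at $0$ and $1$. It therefore has at most two roots, and it is positive near $1$ if $a>0$.
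\end{IEEEproof}

\begin{corollary}\label{cor:all}
Let $\mathbf A\in\mathbb R^{m\times m}$ have a nonconstant row and satisfy $\mathbf A+\mathbf A^T\ne0$. On one of the four trees $\mathcal T(D,s)$ there is an initial profile from which, for every $\epsilon\in(0,1)$, the set of leaders is constant and play does not converge. Both conjectures of \cite{GRSB19} therefore fail for $\mathbf A$.
\end{corollary}

\begin{IEEEproof}
Choose two unequal columns $j,k$ of $\mathbf A$, and let $v=e_j-e_k$. The homogeneous polynomials $p^T\mathbf Ap$ and $p^T\mathbf Av$ are nonzero, so some interior point $p$ of the simplex is a root of neither. Take a short segment in the simplex with midpoint $p$ and direction $v$.

Strategies that start on this segment remain on it. They evolve as in the two-strategy game whose pure strategies are its endpoints. At the midpoint that game has $u_0\neq0$ and $\beta\ne0$. At least one $D\in\{6,7\}$ then has $\beta\ne D\alpha$, and Theorem \ref{thm:tree} applies.
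\end{IEEEproof}

\begin{remark}
Corollary \ref{cor:pd} covers every payoff matrix allowed in \cite{RGMS14}, including the one fitted there to forum data. The general convergence asserted in that paper is thus false. Its Proposition 5.1 is not contradicted, since our oscillations stay close to the equilibrium.
\end{remark}

\section{Conclusion}
Among connected networks, the complete graphs are exactly those on which the imitation rule \eqref{eq:update} converges for every game and every initial profile. Restricting to the prisoner's dilemma and slowing the rate of learning does not restore convergence, even on trees of bounded degree. Near a consensus with nonzero payoff, however, the absence of level vertices is a simple sufficient condition.

Two questions remain. Corollary \ref{cor:all} does not cover antisymmetric matrices or games in which payoffs ignore the opponent's strategy, and we have not decided the conjectures for those classes. We also have not characterized the graphs on which one given prisoner's dilemma always converges.

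\end{document}
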